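\documentclass[aps,10pt,onecolumn,amsmath,amssymb,prl,longbibliography]{revtex4-1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Cor}{\operatorname{Cor}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\A}{\mathsf{A}}

\begin{document}

\title{Page's law to leading order in two dimensions,\\ with exponential decay of correlations beyond a subpolynomial distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every sufficiently large power of two $L$ we construct a pure state of $L\times L$ qubits in which every bipartition obeys Page's law up to a factor $1-o(1)$. Yet the connected correlation of any two normalized observables, on regions of any size and shape, is at most $2^{-l}$ once their distance $l$ exceeds $l_0=L^{o(1)}$. Brand\~ao and Horodecki proved that in one dimension such decay limits the entropy of an interval to $O(l_0)$, and asked whether a similar statement holds in higher dimensions. Our states exclude every two-dimensional area law whose coefficient is polynomial in $l_0$, however it depends on the correlation length. The case of $l_0$ independent of $L$ is not settled here.
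\end{abstract}

\maketitle

In this paper we ask whether a short range of correlations forces a many-body state to depart from Page's law \cite{Page}. That law assigns to a set $\A$ of qubits in a typical pure state the entanglement entropy
\begin{equation}
S(\A)=\min(|\A|,|\bar\A|)-O(1),
\end{equation}
where the bar denotes the complement and entropies are in bits. A finite length scale is expected to cut this growth off. Szyniszewski and Schomerus \cite{SS} built this expectation into a random-matrix model, whose entropy is that of an ergodic system truncated to an effective localization length. To decide whether such a cutoff is necessary, the length must be defined without reference to entropy. Following Brand\~ao and Horodecki \cite{BH}, let
\begin{equation}
\Cor(X:Y)=\max\big|\langle MM'\rangle-\langle M\rangle\langle M'\rangle\big|,
\end{equation}
where $M$ and $M'$ range over contractions (operators of norm at most one) on disjoint regions $X$ and $Y$. A state has \emph{$(\xi,l_0)$-exponential decay} if $\Cor(X:Y)\le 2^{-l/\xi}$ for all regions at lattice distance $l\ge l_0$. On a long ring, this implies $S\le F(\xi)\,l_0$ for every interval of a pure state, with a universal function $F$ \cite{BH}. The question of a similar statement in higher dimensions was left open there.

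Here we show that on the square lattice the same hypothesis, with $l_0=L^{o(1)}$, allows almost maximal entanglement across every cut.

\medskip\noindent\textbf{Theorem.} \emph{Let $L=2^\Lambda$ with $\Lambda$ a sufficiently large integer, and put $l_0=2^{61\sqrt{\Lambda\log_2\Lambda}}$. There is a pure state of the $L\times L$ square lattice of qubits such that, for all sets of sites $X,Y$ at distance $l\ge l_0$,}
\begin{equation}
\Cor(X:Y)\le 2^{-l},\label{eq:decay}
\end{equation}
\emph{and, for every set of sites $\A$,}
\begin{equation}
S(\A)\ge(1-\Lambda^{-1/2})\min(|\A|,|\bar\A|).\label{eq:page}
\end{equation}

Half of the lattice thus has entropy $(1-o(1))L^2/2$ and a boundary of length $O(L)$. Hence no bound $S(\A)\le F(\xi)\,l_0^{F(\xi)}|\partial\A|$ holds in two dimensions, for any function $F$. We first introduce the building block of the state and describe its two key features. We then assemble the state and derive the theorem from four lemmas, which are proved afterwards. Finally, we draw a consequence for tensor-network descriptions.

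\medskip\emph{Premise and background.---}Small correlations need not mean small mutual information. If they did, an area law would follow easily \cite{Wolf}, but random states \cite{HLW} and quantum expanders \cite{HastingsExp} hide large amounts of entanglement from product observables. The one-dimensional theorem \cite{BH}, simplified by Cho \cite{Cho}, shows that on a chain this cannot happen for all pairs of regions at once. In two dimensions, an area law has recently been announced under the assumption of a spectral gap \cite{Gap}, while its R\'enyi version below index one fails \cite{Kuwahara}. Neither work decides what correlations alone imply for $S$.

The closest earlier construction is Hastings' multiscale network of random isometries with growing bond dimensions \cite{HastingsMERA}. It lives on a chain, and its correlation decay was conjectured there. Our state is also a multiscale network, and its entropies are governed by minimal cuts, as in other random tensor networks \cite{RTN}. The difficulty lies with two large regions separated by a thin gap. Their minimal cuts tend to merge deep in the network, and a bond on both cuts carries correlations of order one. We therefore need a component that hides the bonds on a cut, and a geometry that keeps the two cuts apart.

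The component is a superposition of product states, like the unstructured model of Ref.~\cite{SS}, but with algebraically correlated factors. Let $q=2^f$ and $G=GL_n(\F)$. The \emph{payload} space has a basis $|x\rangle$ indexed by $n\times m$ matrices over $\F$, and $U_g|x\rangle=|gx\rangle$ is a tensor product over columns. To row $i$ we attach a \emph{header} of $2nf$ qubits, which stores the $i$th row of $g$ and the $i$th column of $g^{-1}$. Writing $|g\rangle$ for the product state of all headers, we call the isometry
\begin{equation}
V=|G|^{-1/2}\sum_{g\in G}|g\rangle\otimes U_g \label{eq:mixer}
\end{equation}
a \emph{mixer}. Its input is divided into columns and its output into rows. Attaching coefficient headers to random linear combinations is an idea from network coding \cite{Ho}. For several mixers side by side we use the same notation, with $G$ the product group.

For a set $E$ of rows, let $G_E\subset G$ be the general linear group of those rows, and let $|g\rangle_E$ be the state of their headers. Then $|g'\rangle_E=|g\rangle_E$ exactly when $g'\in G_{\bar E}\,g$. For a payload state $\omega$, let $\omega_g(E)$ be the marginal of $U_g\omega U_g^\dagger$ on the rows $E$. Tracing out the other rows gives
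\begin{equation}
\tr_{\bar E}V\omega V^\dagger=\Av_g\,J^E_g\,\omega_g(E)\,J_g^{E\dagger},\qquad
J^E_g=|G_E|^{-1/2}\sum_{s\in G_E}|sg\rangle_E\otimes U_s .\label{eq:marginal}
\end{equation}
Each $J^E_g$ is an isometry. The term being averaged depends only on the coset $G_EG_{\bar E}\,g$, and different cosets have orthogonal supports. Let $\Omega_E$ be the number of cosets. Since $|GL_n(\F)|=q^{n^2}\prod_{i\le n}(1-q^{-i})$, a single mixer has
\begin{equation}
1\le\Omega_E\,2^{-2f|E||\bar E|}\le4 .\label{eq:cosets}
\end{equation}

\medskip\emph{Key features.---}Consider any number of mixers over $\F$, a unit payload vector $\chi$, and an integer $p\ge1$. Put $\omega=|\chi\rangle\langle\chi|$. The first feature is that a few unobserved rows allow two observables to be pulled back separately.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $M,M'$ be contractions on disjoint sets of rows. Suppose that every mixer meeting both sets has at least $p$ rows in neither. Then}
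\begin{equation}
\big|\langle MV\chi,M'V\chi\rangle-\langle V^\dagger MV\chi,V^\dagger M'V\chi\rangle\big|\le20\,q^{-p/2}\sum_{\rm mixers}n^2 .
\end{equation}

The pulled-back observable acts on every column of the mixers it meets. The second feature removes the columns about which a slightly larger set of rows has no information. Mark some columns, and let $\mathcal D$ be the map that traces out the marked entries and replaces them by the maximally mixed state.

\medskip\noindent\textbf{Lemma 2.} \emph{Let $M$ be a contraction on the rows $E$. Let $E^+$ arise from $E$ by adding $p$ rows in each mixer that meets $E$ and has a marked column. Then}
\begin{equation}
\big\|[V^\dagger MV-\mathcal D(V^\dagger MV)]\chi\big\|^2\le4\delta+q^{-p},\qquad
\delta=\Av_g\big\|\omega_g(E^+)-\mathcal D\,\omega_g(E^+)\big\|_1 .\label{eq:delta}
\end{equation}

\medskip\emph{Application to the square lattice.---}All estimates from now on assume that $\Lambda$ is large. Let $\eta^{-1}$ be the power of two in $[\Lambda,2\Lambda)$, and put
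\begin{equation}
b=2^{\lceil3\sqrt{\Lambda\log_2\Lambda}\,\rceil},\qquad K=\lfloor\log_bL\rfloor-16,\qquad r_k=Lb^{k-K}.
\end{equation}
Then $b^{16}\le r_0<b^{17}$, $\eta^{5K}b\ge1$, $(K+4)\eta\le\Lambda^{-1/2}$ and $4r_3\le l_0$. We also need the powers of two
\begin{equation}
N_k=b^{k+1},\quad a_k=\eta^{-3}b^{k+3},\quad u_k=r_k^2/a_k,\quad\gamma=\eta^5r_0^2b^{-5},\quad f=\gamma b^{-4},
\end{equation}
which satisfy $u_k=\eta\gamma a_{k-1}$, $N_{k+1}\gamma=\eta^2u_k$ and $a_{k-1}/N_k=\eta^{-3}b$. All mixers use $q=2^f$.

The network has levels $k=0,\dots,K$. Every row of a level-$k$ mixer is owned by a level-$k$ \emph{register}, and every column by a level-$(k+1)$ register. The Hilbert space of a register is that of its rows. Divide the lattice into level-$k$ \emph{cells} of side $r_k$. Each cell carries a register called a \emph{node}. Its \emph{children} are the nodes of its $b^2$ subcells, and two adjacent nodes of the same level form an \emph{edge}. The mixers of level $k<K$ are grouped into \emph{bundles} as follows.

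(i) Each level-$(k+1)$ cell has a \emph{tree bundle}, consisting of one mixer. The node of the cell owns all its $(1-(k+1)\eta)u_k/f$ columns, and each child owns $a_k$ rows. The \emph{domain} of the bundle is the cell.

(ii) For $k\le K-2$, each level-$k$ edge $(y,y')$ has a \emph{link bundle}, whose domain is the union of the two cells. It has one mixer for each index $\alpha$ in $\{0,a_k\}\cup\{2^j,a_k-2^j:0\le j<\log_2a_k\}$. In that mixer $y$ owns $N_k+\alpha$ rows and $y'$ owns $N_k+a_k-\alpha$ rows. Its columns are those assigned in (iii).

(iii) For $k\ge1$, each bundle has its own \emph{cable} of additional level-$k$ registers. Each of them owns one further row in every mixer of the bundle. The cable consists of one \emph{segment} of $N_k$ registers for every level-$(k-1)$ edge $(y,y')$ inside the domain. The $j$th register of the segment has position $t=(j-\frac12)/N_k$. It owns $b^4$ columns in the link bundle of $(y,y')$, chosen so that their indices $\alpha$ sum to the integer $tb^4a_{k-1}$. For $t\le\frac12$, take $\lfloor tb^4\rfloor$ indices equal to $a_{k-1}$, the binary digits of the remainder, and zeros. For $t>\frac12$, use the reflection $\alpha\mapsto a_{k-1}-\alpha$.

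Along a segment, the coupling thus shifts gradually from $y'$ to $y$. This is what will keep the two cuts apart.

A cable has at most $4\eta^3a_k$ registers in a link bundle and $2\eta^3b^2a_k$ in a tree bundle. Each edge carries at most five segments. One row from each mixer of a bundle therefore amounts to at most $\eta^2u_k$ header qubits and, in a link bundle, at most $5\eta^2u_k$ payload qubits. The number $\nu_v$ of qubits in a level-$k$ register consequently obeys
\begin{equation}
\nu_v\le u_k\quad\text{(cable)},\qquad\nu_v\le\big(1-(k+1)\eta+49\eta^2\big)r_k^2\quad\text{(node)}.\label{eq:sizes}
\end{equation}
There are at most $L^2$ registers and $L^2$ mixers. A mixer has at most $L$ rows, and a register has rows in at most $13\Lambda$ mixers.

The columns of a cable register contain at least $\gamma a_{k-1}$ qubits, and those of a node at least $(1-k\eta)r_k^2$. We regard the $r_0^2$ lattice qubits of a level-$0$ cell as the columns of its node. By Eq.~\eqref{eq:sizes}, each register $v$ fits into its columns. Let $T_v$ be a fixed embedding followed by a Haar-random unitary, independently for all $v$. The level-$K$ node has a one-dimensional Hilbert space. With $T^{(k)}$ and $V^{(k)}$ the tensor products over level $k$, our state $\psi$ is defined by
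\begin{equation}
\phi_K=1,\qquad\chi_k=T^{(k+1)}\phi_{k+1},\qquad\phi_k=V^{(k)}\chi_k,\qquad\psi=T^{(0)}\phi_0 .
\end{equation}

The \emph{footprint} of a node is its cell, and that of a cable register is the domain of the bundle containing its columns. A level-$k$ footprint has diameter less than $2r_k$. Within a bundle, the footprints of the row owners lie in the domain, and those of the column owners equal it. The \emph{width} $\gamma_v$ of a register of level $k\ge1$ is $f$ times its number of columns. It equals $\gamma$ on cables and is larger for nodes. We write $\gamma(Z)=\sum_{v\in Z}\gamma_v$, and $Z_k$ for the level-$k$ part of a set $Z$.

Finally, we turn the registers and lattice qubits into a weighted graph. Between consecutive levels, $w(v,v')$ is the number of payload qubits in a row of $v$ and a column of $v'$. Within a level, including $v=v'$, it is $2f$ times the number of pairs (row of $v$, row of $v'$) in a common mixer. Each lattice qubit is joined to its level-$0$ node with weight one. The total weight from $v$ to its own level and the next is then $\nu_v$. Let $\cut(C)$ be the total weight between $C$ and its complement.

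\medskip\noindent\textbf{Lemma 3.} \emph{Let $X,Y$ be nonempty and at distance $l\ge4r_3$. Let $k_1$ be the largest level with $4r_{k_1}\le l$, and put $p=b^{k_1-3}$. There are disjoint sets $W^X,W^Y$ of registers of levels at least $k_1$, independent of the $T_v$, with the following properties. In (c) and (d), $W$ is either set.}

\emph{(a) A level-$k_1$ register whose footprint meets $X$ lies in $W^X$, and likewise for $Y$.}

\emph{(b) A mixer with rows owned by both sets has at least $p$ rows owned by neither.}

\emph{(c) A mixer of level at least $k_1$ with a column not owned by $W$ has at least $p$ rows not owned by $W$.}

\emph{(d) If $Z$ is disjoint from $W$ and lies above level $k_1$, then $\cut(W\cup Z)-\cut(W)\ge4p\,\gamma(Z)$.}

\medskip\noindent\textbf{Lemma 4.} \emph{(a) Let $W$ be as in Lemma 3 and $k_1\le k<K$. In Lemma 2 take $\chi=\chi_k$, let $E$ be the rows of $W_k$, and mark the columns not owned by $W$. Then the average over the $T_v$ obeys $\Av\,\delta\le2^{-pf}$.}

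\emph{(b) For every set $\A$ of lattice qubits, the reduced state of $\psi$ obeys $(\Av\tr\rho_\A^2)^{1/2}\le\sum_Z2^{-\cut(\A\cup Z)/2}$, where $Z$ runs over all sets of registers.}

\medskip\noindent\emph{Proof of the theorem.} We use concentration of Haar measure \cite[Theorem 5.17]{Meckes}. Let a real function of independent Haar unitaries of dimensions at least $D$ be $\kappa$-Lipschitz for the $\ell^2$ sum of the Hilbert--Schmidt distances. Then it exceeds its mean by $t$ with probability at most $\exp[-(D-2)t^2/24\kappa^2]$. The vectors $\chi_k$ and $\psi$ are $L$-Lipschitz in this sense.

For each pair $X,Y$, fix the sets of Lemma 3. For each of them and each $k$, fix a set $E^+$, which exists by Lemma 3(c). Note that
\begin{equation}
pf\ge r_0^2b^{k_1-13}\ge b^2r_{k_1+1}\ge bl .
\end{equation}
Each $\delta$ is $4L$-Lipschitz and involves only unitaries of dimension at least $2^{\gamma a_k}\ge2^{3pf}$. By Lemma 4(a), it exceeds $2\cdot2^{-pf}$ with probability at most $\exp(-2^b/L^3)$. There are at most $2K4^{L^2}$ cases, and $2^b$ outgrows every power of $L$. With probability tending to one, therefore, $\delta\le2\cdot2^{-pf}$ in all cases.

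On this event, let $M,M'$ be contractions on $X,Y$. We follow the three numbers
\begin{equation}
\langle M_k\phi_k,M'_k\phi_k\rangle,\qquad\langle\phi_k,M_k\phi_k\rangle,\qquad\langle\phi_k,M'_k\phi_k\rangle\label{eq:three}
\end{equation}
up the network. For $k\le k_1$, let $M_k,M'_k$ be the compressions of $M,M'$ by the isometries below level $k$. They act on registers whose footprints meet $X$ and $Y$, respectively. No footprint of level at most $k_1$ meets both regions, and no domain of level below $k_1$ does. The numbers \eqref{eq:three} thus equal their values in $\psi$. By Lemma 3(a), $M_{k_1}$ acts on $W^X$ and $M'_{k_1}$ on $W^Y$.

For $k\ge k_1$ put $M_{k+1}=T^{(k+1)\dagger}\mathcal D(V^{(k)\dagger}M_kV^{(k)})T^{(k+1)}$, where the columns not owned by $W^X$ are marked. This is a contraction on $W^X_{k+1}$. Define $M'_{k+1}$ in the same way from $W^Y$. Lemma 1 applies by Lemma 3(b), and the error of Lemma 2 is at most $3\cdot2^{-pf/2}$ in norm. The compression by $T^{(k+1)}$ causes no error, because $W^X$ and $W^Y$ are disjoint. Each step therefore changes each number in \eqref{eq:three} by at most $(20L^4+6)2^{-pf/2}$. At level $K$ both operators are scalars, and their connected correlation vanishes. Hence $\Cor(X:Y)\le L^52^{-bl/2}\le2^{-l}$, which is Eq.~\eqref{eq:decay}.

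For the entropy, let $1\le|\A|\le L^2/2$. Send a flow $1-K\eta$ from every lattice qubit up the tree of nodes. The weights allow this, since a level-$k$ node is joined to its parent with weight $(1-(k+1)\eta)r_k^2$. Thus $\cut(\A\cup Z)$ is at least $(1-K\eta)|\A|$ if the top node is outside $Z$, and at least $(1-K\eta)|\bar\A|$ otherwise.

The registers also have a spanning tree with all weights at least $f$: join each node to its parent and each cable register to an end of its edge. Given the side of the top node, $Z$ is determined by the edges of this tree that it cuts. In either case, $\sum_Z2^{-\eta\cut(\A\cup Z)/2}\le(1+2^{-\eta f/2})^{L^2}\le2^{\eta/2}$. With $\beta=1-(K+1)\eta$, Lemma 4(b) gives
\begin{equation}
\Av S(\A)\ge-\log_2\Av\tr\rho_\A^2\ge\beta|\A|-\eta-2\log_2\big(1+2^{-\beta(|\bar\A|-|\A|)/2}\big)\ge(\beta-2\eta)|\A| .
\end{equation}
In the last step, the logarithmic term is at most $2$ always, and at most $\eta$ if $|\A|<2/\eta$. The entropy of a subsystem of dimension at most $d$, where $d\ge3$, is a $\sqrt8\log_2d$-Lipschitz function of the state vector \cite[Lemma III.2]{HLW}. Concentration with $t=\eta$, $\kappa=3L^3$ and $D\ge2^b$ then gives $S(\A)\ge(\beta-3\eta)|\A|$ for all such $\A$, with probability tending to one. This proves Eq.~\eqref{eq:page}. \hfill$\square$

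\medskip\emph{Algebraic justification of the key features.---}Lemma 1 rests on an estimate for the angle between the invariant vectors of two subgroups, of the kind used in proofs of Kazhdan's property (T) \cite{EJ}.

\medskip\noindent\emph{Proof of Lemma 1.} Consider one mixer. A general header basis state is a pair $(g,h)$ of $n\times n$ matrices, and $s\in G$ acts on the output space by $(g,h,x)\mapsto(sg,hs^{-1},sx)$. Let $P_E$ project onto the $G_E$-invariant vectors. Let $\Pi_E$ project onto the basis states for which the $E\times E$ block of $gh$ is the identity. These two projectors commute and act only on the rows $E$, and $R_E=P_E\Pi_E$ fixes the range of $V$. We omit the subscript when $E$ contains all rows, so that $P\Pi=VV^\dagger$.

Let $E,E'$ be the rows of $M,M'$ and $B$ the remaining rows. We claim that
\begin{equation}
\|R_{\bar E}R_{\bar E'}-VV^\dagger\|\le20n^2q^{-p/2}.\label{eq:angle}
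\end{equation}
The left side vanishes if $E$ or $E'$ is empty. Otherwise $|B|\ge p$.

Let $H^+$ be the abelian group that adds multiples of rows in $\bar E$ to rows in $E$, and $H^-$ its transpose. Both are normalized by $G_{\bar E}$. Let $P^\pm$ project onto the vectors invariant under $H^\pm G_{\bar E}$. The characters of $H^+$ are indexed by $E\times\bar E$ matrices. A $G_{\bar E'}$-invariant vector is supported on characters whose $B$ columns vanish. A unit vector in the range of $P_{\bar E}-P^+$ has a $G_{\bar E}$-invariant distribution on the nonzero characters. Its weight on those with vanishing $B$ columns is at most $q^{-p}$, since $G_{\bar E}$ is transitive on nonzero vectors. The same argument applies to $H^-$, so
\begin{equation}
\|(P_{\bar E}-P^\pm)P_{\bar E'}\|\le q^{-p/2}.
\end{equation}

Suppose $\theta=\|P_{\bar E}P_{\bar E'}-P\|>0$. Choose a unit vector with $P\varphi=0$ and $P_{\bar E}P_{\bar E'}P_{\bar E}\varphi=\theta^2\varphi$. Since $\|P_{\bar E'}\varphi\|=\theta$, we get $\|\varphi-P^\pm\varphi\|\le q^{-p/2}/\theta$. Each element of $H^\pm G_{\bar E}$ therefore moves $\varphi$ by at most $2q^{-p/2}/\theta$. By Gaussian elimination, every element of $G$ is a product of at most $2n^2$ elementary row additions and one diagonal element of $G_{\bar E}$. Each row addition lies in $H^\pm G_{\bar E}$ or is a commutator of an element of $H^+$ with one of $H^-$. Averaging over $G$ gives $1=\|\varphi-P\varphi\|\le18n^2q^{-p/2}/\theta$.

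It remains to bound $\Pi_{\bar E}P\Pi_{\bar E'}-P\Pi$, whose norm is at most $\|\Pi_B(1-\Pi)P\|$. The square of this is at most the largest probability, over matrices $Q\ne0$, that the $B\times B$ block of $sQs^{-1}$ vanishes for uniform $s$. The $B$ columns of $Qs^{-1}$ all vanish with probability at most $q^{-p}$. Otherwise let $z$ be a nonzero one. Given the $B$ columns of $s^{-1}$, the $B$ rows of $s$ form a uniformly random left inverse of them. This sends $z$ to a nonzero vector if $z$ lies in their span, and to a uniform vector if not. The probability is thus at most $2q^{-p}$, and Eq.~\eqref{eq:angle} follows.

Finally, $MV\chi$ is fixed by the tensor product of the $R_{\bar E}$ over all mixers, and $M'V\chi$ by that of the $R_{\bar E'}$. Insert both products and replace $R_{\bar E}R_{\bar E'}$ by $VV^\dagger$, one mixer at a time. \hfill$\square$

\medskip\noindent\emph{Proof of Lemma 2.} By Eq.~\eqref{eq:marginal}, $V^\dagger MV=\Av_gU_g^\dagger M_gU_g$, where $M_g=J^{E\dagger}_gMJ^E_g$ is a contraction on the payload of $E$. The map $\mathcal D$ commutes with conjugation by $U_g$. The vector to be estimated is therefore $\Av_gU_g^\dagger O_gU_g\chi$, where
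\begin{equation}
O_g=\Av_{s\in G_{E^+}}U_s^\dagger(M_{sg}-\mathcal DM_{sg})U_s
\end{equation}
acts on $E^+$ and has norm at most two. By convexity, its squared norm is at most
$\Av_g\tr[\omega_g(E^+)O_g^\dagger O_g]\le4\delta+\max_g\|\mathcal D(O_g^\dagger O_g)\|$.

Fix $g$. Expand the operator being averaged as $\sum_{\pi\neq1}\pi\otimes O_{s,\pi}$, where $\pi$ runs over the Pauli operators on the marked entries of $E^+$. Then $\sum_\pi O_{s,\pi}^\dagger O_{s,\pi}\le1$. Moreover, $O_{s,\pi}=0$ unless $U_s\pi U_s^\dagger$ is supported on $E$. Each $\pi\ne1$ has a nonzero shift or phase vector in some marked column. Conjugation by $U_s$ makes this vector uniform among the nonzero vectors on the rows $E^+$ of that mixer. It vanishes on the $p$ added rows with probability at most $q^{-p}$. The operator Cauchy--Schwarz inequality now gives
\begin{equation}
\mathcal D(O_g^\dagger O_g)=\sum_{\pi\ne1}(\Av_sO_{s,\pi})^\dagger(\Av_sO_{s,\pi})\le q^{-p}\,\Av_s\sum_\pi O_{s,\pi}^\dagger O_{s,\pi}\le q^{-p}.
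\end{equation}
\hfill$\square$

\medskip\emph{Geometric justification of the separated cuts.---}Property (d) of Lemma 3 would hold for a set that minimizes the cut minus a reward for each of its registers. However, rewards for both sets push them toward each other. We show that they stay apart, because any change on one level forces a change in the cables below it.

\medskip\noindent\emph{Proof of Lemma 3.} Split each cable register of level $k\ge k_1$ into $D_k=b^{2(K-k)}$ \emph{slices} of width $\gamma/D_k$. A segment then has slices at the positions $t=(j-\frac12)/(N_kD_k)$. Share all weights equally among slices, except that the slice at $t$ is joined to the ends $y,y'$ of its edge with weights
\begin{equation}
\gamma\,[N_{k-1}+ta_{k-1}]/D_k,\qquad\gamma\,[N_{k-1}+(1-t)a_{k-1}]/D_k .
\end{equation}
By (iii), the cut of a union of whole registers is unchanged.

We consider sets $C$ of vertices of this refined graph. Below level $k_1$ they are all the same: a register belongs to $C$ exactly when its footprint contains a site at distance less than $l/2$ from $X$. On the remaining levels, a \emph{minimizer} minimizes $\cut(C)-\sum_{v\in C}\Delta_v$. We only use rewards for which $\Delta_v/\gamma_v$ depends on the level alone and has modulus at most $5b^{k_1}$. The cut is submodular. Hence minimizers for the same rewards are closed under union and intersection, and strictly larger rewards give minimizers that contain the previous ones \cite{Topkis}.

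\emph{Step 1: local optimality.} Put $\epsilon_v=1$ on $C$ and $\epsilon_v=-1$ elsewhere, and let $h_v=\Delta_v+\sum_{v'}w(v,v')\epsilon_{v'}$, including $v'=v$. Changing the side of one vertex of level at least $k_1$ shows that a minimizer has $h_v\ge0$ on $C$ and $h_v\le0$ off $C$.

Let a level-$k$ node have a fraction $x$ of its children in $C$. The children carry total weight $(1-k\eta)r_k^2$. By Eq.~\eqref{eq:sizes}, all other terms of $h_v$ total at most $(1-(k+1)\eta+52\eta^2)r_k^2$ in modulus. So a node in $C$ has $x\ge\eta/4$, and a node outside $C$ has $1-x\ge\eta/4$.

For the slice at position $t$ of a level-$k$ segment,
\begin{equation}
\frac{D_k\,h}{\gamma a_{k-1}}=t\epsilon_y+(1-t)\epsilon_{y'}+e,\qquad|e|\le2\eta .\label{eq:field}
\end{equation}
Here $e$ is nondecreasing in $C$ and in the reward. It does not depend on $t$, because all registers of a cable own one row in each of the same mixers. In particular, every vertex of level at least $k_1$ lies on the same side as some node with rows in the bundle that contains its columns. We refer to this fact as $(*)$.

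\emph{Step 2: two nested minimizers.} Let $C\subset C'$ be minimizers, with values $e\le e'$ on some segment. Call its edge \emph{crossing} if one end lies in $C'$ and the other outside $C$. We claim that $C'\setminus C$ then contains all slices in an open interval of positions of length
\begin{equation}
\min\{1/4,\,(e'-e)/2\}.\label{eq:interval}
\end{equation}
Say $y\in C'$ and $y'\notin C$. If $y\notin C$, Eq.~\eqref{eq:field} gives the interval $t>3/4$. If $y'\in C'$, it gives $t<1/4$. Otherwise the two right-hand sides are $2t-1+e$ and $2t-1+e'$, and we take the interval between their zeros.

Note also that a path of edges from a node in $C'$ to a different node outside $C$ contains a crossing edge. Indeed, along a path without one, every node after the first lies in $C$.

\emph{Step 3: changes propagate downward.} Let $C\subset C'$ be minimizers for the same rewards, and put $Z=C'\setminus C$. We show that
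\begin{equation}
\gamma(Z_k)\ge2\eta^5\gamma(Z_{k+1})\qquad(k\ge k_1).\label{eq:down}
\end{equation}
Take a level-$k$ bundle whose column owners in $Z$ have total width $\zeta>0$. By $(*)$, it has a node in $C'$ and a node outside $C$. Its nodes form a connected graph with at least two vertices, so it has a crossing edge.

The children of the two ends of that edge form a $2b\times b$ grid. By Step 1, at least $\eta b^2/4$ of them lie in $C'$ and at least $\eta b^2/4$ lie outside $C$. One of these two sets has at least $b^2$ elements. Join each node of the first set to each different node of the second, moving horizontally and then vertically. No edge is used more than $4b^3$ times, so the grid has at least $\eta b/32$ crossing edges.

Each of these edges carries a segment of the cable of our bundle, on which $e'-e\ge2\zeta/(\gamma a_{k-1})$. Since $\zeta\le u_k$, the interval \eqref{eq:interval} has length at least $\zeta/(\gamma a_{k-1})$. This is at least two slice spacings, because $\zeta\ge\gamma/D_{k+1}$. The segment therefore contributes at least $\zeta N_k/(2a_{k-1})=\zeta\eta^3/(2b)$ to $\gamma(Z_k)$. The whole cable contributes at least $\eta^4\zeta/64\ge2\eta^5\zeta$. Different bundles have disjoint cables, which proves Eq.~\eqref{eq:down}.

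\emph{Step 4: choice of the sets.} Let $\lambda_k=\eta^{5k}b^{k_1}$, so that $b^2p\le\lambda_k\le b^{k_1}$. For $z\in[-2,2]$ consider the rewards
\begin{equation}
\Delta_v(z)=2z\lambda_{k_1}\gamma_v\quad\text{on level }k_1,\qquad\Delta_v(z)=-z\lambda_k\gamma_v\quad\text{on levels }k>k_1 .
\end{equation}
If $C\subsetneq C'$ are minimizers for the same $z$, Eq.~\eqref{eq:down} shows that
\begin{equation}
\frac{d}{dz}\sum_{v\in C'\setminus C}\Delta_v(z)\ge\lambda_{k_1}\gamma\big((C'\setminus C)_{k_1}\big)>0 .
\end{equation}
There are finitely many sets, and the objective is affine in $z$ for each. Hence the largest minimizer at $z$ is the only minimizer just to the right of $z$, and the smallest is the only one just to the left. The minimizers thus increase with $z$, although the rewards above level $k_1$ decrease.

Choose minimizers $C^-\subset C^+$ at $z=-2$ and $z=2$. Choose also a minimizer $C^X\subset C^-$ for the rewards $\Delta_v(-2)-\lambda_k\gamma_v$, and let $C^Y$ be the complement of $C^+$. The sets $C^X$ and $C^Y$ are disjoint. Given its part below level $k_1$, each of them is a minimizer for rewards that are at least $b^2p\,\gamma_v$ above level $k_1$. Let $W^X$ and $W^Y$ consist of the registers of levels at least $k_1$ that lie entirely in $C^X$ and $C^Y$, respectively.

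\emph{Step 5: verification.} A level-$k_1$ footprint meeting $X$ lies within distance less than $l/2$ of $X$. One meeting $Y$ lies at distance greater than $l/2$. So (a) follows from $(*)$. Property (c) also follows from $(*)$, since each node of a level-$k$ bundle owns at least $N_k\ge p$ rows in each of its mixers.

For (b), let the mixer have level $k$. By $(*)$, its domain contains a level-$(k-1)$ node in $C^X$ and one outside $C^X$. It therefore contains a crossing edge for the pair $C^X\subset C^-$. On the corresponding segment, the difference of rewards gives $e'-e\ge\lambda_k/a_{k-1}$. By Eq.~\eqref{eq:interval}, at least $\lambda_k\eta^3/(2b)-2\ge p$ whole registers of that segment lie in $C^-\setminus C^X$. They belong to neither $W^X$ nor $W^Y$.

For (d), let $C$ be $C^X$ or $C^Y$, and let $Z'=Z\cap C$. By submodularity and minimality,
\begin{equation}
\cut(W\cup Z)-\cut(W\cup Z')\ge\cut(C\cup Z)-\cut(C)\ge b^2p\,\gamma(Z\setminus Z').
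\end{equation}
Each $v\in Z'$ is a slice whose register also has a slice outside $C$. By Eq.~\eqref{eq:field}, $h_v\le2\gamma_va_{k-1}/N_k=2\eta^{-3}b\gamma_v$. Submodularity again gives
\begin{equation}
\cut(W\cup Z')-\cut(W)\ge\sum_{v\in Z'}[\cut(C)-\cut(C\setminus v)]\ge\sum_{v\in Z'}(\Delta_v-h_v)\ge\tfrac12b^2p\,\gamma(Z').
\end{equation}
Adding the two inequalities proves (d). \hfill$\square$

\medskip\emph{Statistical justification of the cut formula.---}It remains to relate cuts to reduced states. We combine the second-moment method of one-shot decoupling \cite{Dupuis} with the block structure \eqref{eq:marginal}.

\medskip\noindent\emph{Proof of Lemma 4.} For $\sigma\ge0$, let $\|\rho\|_\sigma$ be the least Hilbert--Schmidt norm of an operator $\hat\rho$ with $\rho=\sigma^{1/2}\hat\rho$, or infinity if there is none. Equivalently,
\begin{equation}
\|\rho\|_\sigma=\sup\{|\tr O\rho|:\tr\sigma O^\dagger O\le1\}.
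\end{equation}
By the Kadison--Schwarz inequality, this does not increase when the same channel acts on $\rho$ and $\sigma$. If $\sigma'\le c\sigma$, then $\|\rho\|^2_\sigma\le c\|\rho\|^2_{\sigma'}$. If $\sigma$ is a state, then $\|\rho\|_1\le\|\rho\|_\sigma$.

Fix any set $W$ of registers. Define reference states $\sigma^j$ on $W_j$ downward from $\sigma^K=1$. To obtain the payload state $\varsigma^j$, apply $T_v$ for all $v\in W_{j+1}$ to $\sigma^{j+1}$, and make all other columns maximally mixed. Then let $\sigma^j$ be the marginal of $V^{(j)}\varsigma^jV^{(j)\dagger}$ on $W_j$. For $Z_j$ disjoint from $W_j$, let $\rho(Z_j)$ be the marginal of $\phi_j$ on $W_j\cup Z_j$, and put
\begin{equation}
\theta_j(Z_j)^2=\Av\,\|\rho(Z_j)\|^2_{\sigma^j\otimes1},\qquad\theta_K=1 .
\end{equation}
We derive a recursion for $\theta_j$. Write $\omega=|\chi_j\rangle\langle\chi_j|$ and $\varsigma=\varsigma^j$. Let $[E,Z]$ be the number of payload qubits in the rows $E$ and the columns of $Z$.

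\emph{The random isometries.} Fix $g$ and a set $E$ of level-$j$ rows. The state $\omega_g(E)$ arises from $\phi_{j+1}$ by a product of channels, one for each register $v$. Each applies the Haar isometry $U_gT_v$, keeps a factor of dimension $d_1=2^{[E,v]}$, and traces out one of dimension $d_2=2^{[\bar E,v]}$. Write it as the completely depolarizing channel plus a remainder $\Theta_v$. Schur's lemma on the traceless matrices gives, for every operator $O$,
\begin{equation}
\Av\|\Theta_vO\|_2^2\le\frac{d_2(d_1^2-1)}{d_1^2d_2^2-1}\|O\|_2^2\le\frac{\|O\|_2^2}{d_2}.
\end{equation}
This bound persists in the presence of further tensor factors.

Expand the channels of all registers outside $W$. This gives $\omega_g(E)=\sum_{Z'}\omega^{Z'}$, where $Z'$ is the set of registers on which $\Theta_v$ is chosen, and $\omega^\emptyset=\mathcal D\omega_g(E)$. The reference state $\varsigma_g(E)$ is maximally mixed outside the columns of $W$. On those columns it arises from $\sigma^{j+1}$ by the same channels as $\omega_g(E)$. We remove these channels by monotonicity and average over the independent $T_v$ with $v\in Z'$. The result is
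\begin{equation}
\Av\|\omega^{Z'}\|^2_{\varsigma_g(E)}\le2^{[E,Z']-[\bar E,Z']}\,\theta_{j+1}(Z')^2 .\label{eq:haar}
\end{equation}

\emph{The mixers.} Let $E_0$ and $E_1$ be the rows of $W_j$ and $Z_j$, and let $E=E_0\cup E_1$. Summing over representatives $s$ of the cosets $G_{E_0}s\subset G_E$, we have
\begin{equation}
J^E_g\omega_g(E)=[G_E:G_{E_0}]^{-1/2}\sum_s|sg\rangle_{E_1}\otimes J^{E_0}_{sg}\,\omega_{sg}(E)\,U_s ,
\end{equation}
and the terms have orthogonal ranges. Equation~\eqref{eq:marginal} for $\varsigma$ gives $J_g^{E_0}\varsigma_g(E_0)^{1/2}=(\Omega_{E_0}\sigma^j)^{1/2}J_g^{E_0}$. Hence
$\|J^E_g\omega_g(E)\|^2_{\sigma^j\otimes1}\le\Omega_{E_0}\Av_s\|\omega_{sg}(E)\|^2_{\varsigma_{sg}(E_0)\otimes1}$.
The state $\rho(Z_j)$ is an average of $\Omega_E$ orthogonal blocks, so
\begin{equation}
\|\rho(Z_j)\|^2_{\sigma^j\otimes1}\le\frac{\Omega_{E_0}}{\Omega_E}\,\Av_g\|\omega_g(E)\|^2_{\varsigma_g(E_0)\otimes1}.\label{eq:header}
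\end{equation}
A positive operator is at most $d$ times its partial trace over a $d$-dimensional factor, tensored with the identity. We apply this to the entries in the rows $E_1$ and the columns of $W$. The other entries of $E_1$ are maximally mixed, so
\begin{equation}
\varsigma_g(E)\le2^{[E_1,W]-[E_1,\bar W]}\,\varsigma_g(E_0)\otimes1 .\label{eq:dominate}
\end{equation}

\emph{The recursion.} Take $Z'=Z_{j+1}$. The exponents in Eqs.~\eqref{eq:haar} and \eqref{eq:dominate} add up to minus the change of the cut between levels $j$ and $j+1$ when $W$ is replaced by $W\cup Z$. By Eq.~\eqref{eq:cosets}, the ratio in Eq.~\eqref{eq:header} accounts in the same way for the change within level $j$. It does so up to a factor $4$ for each of the at most $13\Lambda|Z_j|$ mixers meeting $E_1$. With $x_j$ the sum of these two changes, the triangle inequality yields
\begin{equation}
\theta_j(Z_j)\le L^{13|Z_j|}\sum_{Z_{j+1}}2^{-x_j/2}\,\theta_{j+1}(Z_{j+1}).\label{eq:recursion}
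\end{equation}
If $W$ is empty, then $\Omega_{E_0}=1$ and the factor $L^{13|Z_j|}$ can be omitted.

For (a), apply Eq.~\eqref{eq:haar} to $E^+$ and sum over $Z'\ne\emptyset$. The added rows increase its exponent by at most $2p\gamma(Z')$. Iterating Eq.~\eqref{eq:recursion} and using Lemma 3(d) gives
\begin{equation}
\Av\,\delta\le\sum_{Z\ne\emptyset}L^{13|Z|}2^{-p\gamma(Z)}\le(1+L^{13}2^{-p\gamma})^{L^2}-1\le2^{-pf}.
\end{equation}
For (b), take $W=\emptyset$. The derivation of Eq.~\eqref{eq:haar} applies unchanged to $T^{(0)}$, with $\A$ in place of $E$ and the reference state $2^{-|\A|}1$. The Hilbert--Schmidt norm of the term $Z_0$ therefore has mean square at most $2^{-[\A,\bar Z_0]-[\bar\A,Z_0]}\theta_0(Z_0)^2$. Iterating Eq.~\eqref{eq:recursion} completes the proof. \hfill$\square$

\medskip\emph{Relation to matrix-product states.---}On a chain, exponential decay of correlations yields an approximation by matrix-product states of polynomial bond dimension \cite{BH}. The two-dimensional counterpart is a projected entangled-pair state. With bond dimension $D$, it has entropy at most $L\log_2D$ on half of the lattice. If it lies within trace distance $1/2$ of $\psi$, the Fannes--Audenaert inequality \cite{Audenaert} shows that this entropy differs from that of $\psi$ by at most $L^2/4+1$. Equation~\eqref{eq:page} then forces
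\begin{equation}
D\ge2^{(1/4-o(1))L}.
\end{equation}
A bond dimension exponential in any fixed power of $l_0$ is therefore insufficient.

\medskip\emph{Conclusions.---}We have constructed two-dimensional states that obey Page's law to leading order for every bipartition, although all their correlations decay exponentially beyond a distance $L^{o(1)}$. A length extracted from their entropies, in the manner of Ref.~\cite{SS}, would be comparable to the system size. In two dimensions, such a length can thus exceed every power of the range of correlations. The states are not claimed to be eigenstates of a local Hamiltonian.

The onset $l_0$ does grow with $L$, and we have not decided whether decay with a fixed $l_0$ implies an area law in two dimensions. For our construction this dimension is marginal. A cable spanning a distance $r$ has a number of rows proportional to $r$, so its headers occupy a number of qubits proportional to the area $r^2$. The losses at successive levels can then only be offset by larger cells at the bottom. The theorem shows that if such an area law holds, its coefficient must grow faster than every power of $l_0$.

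\end{document}
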